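# Optimal control in chemical reaction networks from a comparison of two means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Ouyang and Tu found that the least dissipation needed to steer a chemical reaction network (CRN) between two distributions in a long time $\tau$ is, to leading order, a squared geodesic length divided by $\tau$, with optimal rates given by Kirchhoff's law. Here we give a short proof of this result for master equations on finite connected networks, with a fixed rate capacity on each link and strictly positive initial and final distributions. The proof rests on one observation: the exact conductance of a link and its equilibrium conductance are two means of the same pair of fluxes. Their difference is therefore at most the net current. This replaces the near-equilibrium expansion and applies to every competing protocol. We also show that the Kirchhoff lower bound holds for all $\tau$, and that the leading-order results extend to monotone local constraints, including fixed dissociation rates.

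---

A biochemical network that changes its state in finite time must dissipate free energy. The optimal control (OC) problem asks how small this cost can be and which kinetic rates achieve it.

For slow driving, the cost has long been described by a thermodynamic length [1,2], and for Langevin dynamics it is an optimal transport cost [3]. For discrete states with a global constraint on activity or mobility, it is governed by a Wasserstein distance on the graph [4,5]. Zhang, Ouyang and Tu [6] instead constrained each reaction separately. Their main result is that, in the adiabatic limit, the optimal currents obey Kirchhoff's law and the minimum dissipation is $\mathcal L_m^2/\tau$, where $\mathcal L_m$ is a Riemannian distance in probability space.

However, their derivation presumes that the competing protocols stay near equilibrium. It expands first the entropy production and then the link resistances, introduces Lagrange multipliers, and assembles the metric from two auxiliary matrices. Sawchuk and Sivak [7] reach the same metric for detailed-balanced driving through linear response and the Drazin inverse of the rate matrix. To turn either route into a proof about the true minimum, one must also control protocols for which the expansion fails.

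In this paper we avoid the expansion. A single inequality, valid at any distance from equilibrium, gives both the optimal rates, Eq. (11), and the minimum dissipation, Eq. (14), to leading order in $1/\tau$. Besides elementary linear algebra, these proofs use only the mean value theorem and the Cauchy–Schwarz inequality.

***The control problem.*** Consider a connected network of $N\ge2$ states, in which each link $ij$ has a capacity $C_{ij}=C_{ji}>0$. A protocol is any measurable choice of rates $k_{ij}(t)\ge0$ with $k_{ij}+k_{ji}=C_{ij}$. The distribution evolves by

$$
\dot P_i=-\sum_j J_{ij},\qquad J_{ij}=P_ik_{ij}-P_jk_{ji},\tag{1}
$$

and the cost is the total entropy production

$$
\mathcal C=\int_0^\tau\dot S\,dt,\qquad \dot S=\sum_{\langle ij\rangle}\sigma_{ij},\qquad \sigma_{ij}=J_{ij}\ln\frac{P_ik_{ij}}{P_jk_{ji}} .\tag{2}
$$

Here $\langle ij\rangle$ counts each link once. We fix strictly positive distributions $p,q$ and write $\mathcal C_{\min}(\tau)$ for the infimum of $\mathcal C$ over all protocols with $P(0)=p$ and $P(\tau)=q$. The distribution stays positive because $\dot P_i\ge-P_i\sum_jk_{ij}$. A vanishing rate gives $\sigma_{ij}=\infty$, so we need only consider positive rates.

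At given $P$, the currents determine the rates:

$$
k_{ij}=\frac{C_{ij}P_j+J_{ij}}{P_i+P_j}.\tag{3}
$$

When $J_{ij}=0$, both one-way fluxes equal

$$
g_{ij}(P)=\frac{C_{ij}P_iP_j}{P_i+P_j},\tag{4}
$$

which we call the equilibrium conductance. It is increasing in $P_i$ and $P_j$, and $g(\lambda P)=\lambda g(P)$. By Eq. (3), every current with $|J_{ij}|<g_{ij}$ is realized by positive rates.

***The circuit and its metric.*** Given conductances $c_{ij}=c_{ji}>0$ and a velocity $v$ with $\sum_iv_i=0$, the Kirchhoff current $J^*$ is defined by

$$
J^*_{ij}=c_{ij}(V_j-V_i),\qquad \sum_jc_{ij}(V_i-V_j)=v_i .\tag{5}
$$

The system for $V$ is symmetric, and its kernel consists of the constants because the network is connected. Thus $J^*$ exists, is unique, and is linear in $v$. We set

$$
|J|_c^2=\sum_{\langle ij\rangle}\frac{J_{ij}^2}{c_{ij}},\qquad \|v\|_c=|J^*|_c,\qquad \kappa(c)=\Big(\min_{\langle ij\rangle}c_{ij}\Big)^{-1/2},
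$$

so that $|J_{ij}|/c_{ij}\le\kappa(c)|J|_c$. Any current $J$ that produces the same velocity $v$ satisfies

$$
|J|_c^2=\|v\|_c^2+|J-J^*|_c^2,\tag{6}
$$

since the cross term is $-2\sum_iV_i\sum_j(J_{ij}-J^*_{ij})=0$. This is Thomson's principle [8].

The quadratic form $\|v\|_{g(P)}^2$ is the dissipation metric $\sum\Lambda_{ij}v_iv_j$ of Ref. [6]. That paper uses resistances $R_{ij}=1/(2g_{ij})$ and counts each link twice; we fix the sign of the current by Eq. (1). A path of positive distributions has length $\mathcal L=\int\|\dot P\|_{g(P)}\,dt$. We write $d$ for the infimum of lengths between two points, and $\mathcal L_m=d(p,q)$.

***Two means of the same fluxes.*** Fix a link and drop its indices. Put $a=P_ik_{ij}$ and $b=P_jk_{ji}$, so that $J=a-b$. For $a\ne b$, the capacity constraint and Eq. (2) give

$$
g=\frac{P_j\,a+P_i\,b}{P_i+P_j},\qquad \frac{J^2}{\sigma}=\frac{a-b}{\ln a-\ln b}.
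$$

The first expression is a weighted average of $a$ and $b$. The second is their logarithmic mean, familiar as the exact conductance of a link [5,9]. It also lies between $a$ and $b$, by the mean value theorem. The two expressions therefore differ by at most $|a-b|$, which gives

$$
\boxed{\,(g-|J|)\,\sigma\;\le\;J^2\;\le\;(g+|J|)\,\sigma\,}\tag{7}
$$

This holds trivially for $a=b$ as well.

Now take any conductances $c\ge g(P)$. In the right inequality, replace $g$ by $c$, divide by $c$, and sum over the links:

$$
|J|_c^2\le\dot S+\kappa(c)\,|J|_c\,\dot S .
$$

If $|J|_c>\sqrt{\dot S}$, division by $|J|_c$ gives $|J|_c\le\sqrt{\dot S}+\kappa(c)\dot S$. Otherwise this bound is immediate. With Eq. (6), we obtain a speed limit for every protocol:

$$
\|\dot P\|_c\le|J|_c\le\sqrt{\dot S}+\kappa(c)\,\dot S\qquad\text{whenever } c\ge g(P).\tag{8}
$$

The next three sections correspond to three choices of $c$.

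***Optimal rates for a given trajectory.*** Choose $c=g(P)$ and prescribe $\dot P=v$. Write $w=\|v\|_g$ and $\kappa=\kappa(g)$, and suppose that the motion is slow enough that $\kappa w\le\frac12$. Then $|J^*_{ij}|\le\kappa w\,g_{ij}$, so $J^*$ is realized by positive rates. By the left inequality in Eq. (7), their dissipation rate satisfies

$$
\dot S^*\le\frac{w^2}{1-\kappa w}.\tag{9}
$$

For any rates with the same velocity and $\dot S\le\dot S^*$, Eqs. (6), (8) and (9) give

$$
w^2+|J-J^*|_g^2\le\dot S+O(\kappa w^3)\le w^2+O(\kappa w^3),\tag{10}
$$

with absolute constants. This proves the first part of the result. *For $\kappa w\le\frac12$, the Kirchhoff rates and the least dissipation rate at velocity $v$ are*

$$
k^*_{ij}=\frac{C_{ij}P_j+J^*_{ij}}{P_i+P_j},\qquad \inf\dot S=\|v\|_{g(P)}^2+O(\kappa w^3).\tag{11}
$$

*The rates $k^*$ attain the infimum within this error. Any rates that do at least as well carry the Kirchhoff current to leading order: $|J-J^*|_g=O(\sqrt{\kappa w})\,|J^*|_g$.*

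***Minimum dissipation and the shortest path.*** Let $\Pi(s)$, $0\le s\le1$, be a Lipschitz path of positive distributions from $p$ to $q$. Along $P(t)=\Pi(t/\tau)$, the factor $\kappa$ is bounded and $w=O(1/\tau)$. For large $\tau$, the rates $k^*$ therefore drive this trajectory at cost

$$
\mathcal C=\frac1\tau\int_0^1\|\Pi'\|_{g(\Pi)}^2\,ds+O(\tau^{-2}).\tag{12}
$$

The integral is at least the squared length of $\Pi$, with equality exactly at constant speed, as in Ref. [1]. Taking nearly shortest paths at constant speed gives $\limsup\tau\,\mathcal C_{\min}\le\mathcal L_m^2$.

For the converse, take any protocol of finite cost. Its trajectory may pass through very small probabilities, so we fix $\epsilon>0$ and choose $c=g(P+\epsilon p)$. Such shifts are standard in discrete optimal transport [10]. By monotonicity, $c\ge g(P)$ and $c\ge\epsilon g(p)$.

The path $Q=(P+\epsilon p)/(1+\epsilon)$ runs from $p$ to $q_\epsilon=(q+\epsilon p)/(1+\epsilon)$. By homogeneity, its speed is $\|\dot Q\|_{g(Q)}=\|\dot P\|_c/\sqrt{1+\epsilon}$. Integrating Eq. (8) and using $\int_0^\tau\sqrt{\dot S}\,dt\le\sqrt{\tau\mathcal C}$, we find

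$$
d(p,q_\epsilon)\le\sqrt{\tau\,\mathcal C}+\frac{\kappa(g(p))}{\sqrt\epsilon}\,\mathcal C .\tag{13}
$$

This holds for every protocol, and hence for $\mathcal C=\mathcal C_{\min}(\tau)$. The last term vanishes as $\tau\to\infty$, by the upper bound. Then let $\epsilon\to0$. The straight segment from $q_\epsilon$ to $q$ has length $O(\epsilon)$, so $d(p,q_\epsilon)\to\mathcal L_m$.

This proves the second part of the result. *For strictly positive $p$ and $q$,*

$$
\lim_{\tau\to\infty}\tau\,\mathcal C_{\min}(\tau)=\mathcal L_m^2 .\tag{14}
$$

*By Eq. (12), a path $\Pi$ driven by the Kirchhoff rates attains this limit if and only if it is a shortest path at constant speed, that is, a minimizing geodesic.*

The existence of such a geodesic is taken for granted in Ref. [6] and was not needed above. The Supplementary Materials (SM) show that the geodesic equation has exactly one solution joining $p$ to $q$, and that this solution is minimizing.

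***The Kirchhoff bound at every control time.*** The constant choice $c=C/4\ge g(P)$ in Eq. (8) gives the adiabatic Kirchhoff bound of Ref. [6]. For this choice the correction term can be dropped. Indeed, Cauchy–Schwarz gives

$$
(\sqrt a+\sqrt b)^2\le(P_i+P_j)(k_{ij}+k_{ji})\le C_{ij},
$$

and also the classical inequality

$$
4(\sqrt a-\sqrt b)^2=\Big(\int_b^a\frac{dz}{\sqrt z}\Big)^2\le(a-b)\ln\frac ab=\sigma_{ij}.
$$

Multiplying them gives $4J_{ij}^2\le C_{ij}\sigma_{ij}$, so $\|\dot P\|_{C/4}\le\sqrt{\dot S}$ by Eq. (6). This norm does not depend on time. Integration therefore yields, *for every $\tau>0$ and every protocol from $p$ to $q$,*

$$
\mathcal C\ge\Sigma_{kh}=\frac{\|q-p\|_{C/4}^2}{\tau}.\tag{15}
$$

For the fully connected 3-state network with $q-p=(-\delta,\delta,0)$, the series and parallel rules give

$$
\Sigma_{kh}=\frac{4\delta^2}{\big[C_{12}+C_{13}C_{23}/(C_{13}+C_{23})\big]\,\tau},
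$$

in agreement with Ref. [6].

***Other local constraints and the gene circuit.*** The proofs of Eqs. (11) and (14) used three properties of $g$. It is nondecreasing and homogeneous, it lies between the two fluxes, and every current with $|J|<g$ can be realized.

Suppose that each link is controlled through the ratio $r=k_{ij}/k_{ji}\in(0,\infty)$. Let the rates be smooth positive functions of $r$, with $k_{ij}$ nondecreasing and $k_{ji}$ nonincreasing, and admit all protocols whose rates are integrable in time. Define

$$
g=P_ik_{ij}(r_0)=P_jk_{ji}(r_0),\qquad r_0=P_j/P_i .
$$

The two expressions show that $g$ is homogeneous, and nondecreasing in $P_j$ and in $P_i$, respectively. For $r\ge r_0$ we have $a\ge g\ge b$ and

$$
J=a(1-r_0/r)\ge g(1-r_0/r).
$$

For $r\le r_0$ we have $a\le g\le b$ and $J\le-g(1-r/r_0)$. Since $J$ is continuous and strictly increasing in $r$, it takes every value in $(-g,g)$ exactly once.

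All three properties hold. Both parts of the result thus carry over, with $k^*$ now denoting the rates that realize $J^*$. In the gene circuit of Ref. [6], the dissociation rate $k_{ji}$ is fixed. Then $g=k_{ji}P_j$, which recovers the resistances $1/(2k_{ji}P_j)$ used there.

***Discussion.*** The metric, the optimal rates and the adiabatic Kirchhoff bound are due to Zhang, Ouyang and Tu [6]. Thomson's principle and the relation between length and cost are classical, and their use for slowly driven Markov chains is developed in Ref. [7]. The simplification here is Eq. (7). It compares the true entropy production directly with the Joule heat of the equilibrium circuit, so there is no need to expand the rates, estimate a relaxation time, or show that good protocols stay near equilibrium. The same inequality bounds the cost of the Kirchhoff protocol from above and the cost of every competitor from below.

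The optimality statements hold to leading order in $1/\tau$ and do not identify the exact optimum at finite $\tau$. The finite-time bound (15) and the existence of a minimizing geodesic are proved for the capacity constraint only. For other monotone constraints, $\mathcal L_m$ in Eq. (14) is an infimum of lengths, which we do not claim is attained.

---

[1] P. Salamon and R. S. Berry, Thermodynamic length and dissipated availability, Phys. Rev. Lett. **51**, 1127 (1983).

[2] D. A. Sivak and G. E. Crooks, Thermodynamic metrics and optimal paths, Phys. Rev. Lett. **108**, 190602 (2012).

[3] E. Aurell, C. Mejía-Monasterio, and P. Muratore-Ginanneschi, Optimal protocols and optimal transport in stochastic thermodynamics, Phys. Rev. Lett. **106**, 250601 (2011).

[4] A. Dechant, Minimum entropy production, detailed balance and Wasserstein distance for continuous-time Markov processes, J. Phys. A **55**, 094001 (2022).

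[5] T. Van Vu and K. Saito, Thermodynamic unification of optimal transport: Thermodynamic uncertainty relation, minimum dissipation, and thermodynamic speed limits, Phys. Rev. X **13**, 011013 (2023).

[6] Y. Zhang, Q. Ouyang, and Y. Tu, Geometry of optimal control in chemical reaction networks, arXiv:2407.05620 (2024).

[7] J. R. Sawchuk and D. A. Sivak, Thermodynamic geometry of friction on graphs: Resistance, commute times, and optimal transport, arXiv:2601.01273 (2026).

[8] P. G. Doyle and J. L. Snell, *Random Walks and Electric Networks* (Mathematical Association of America, 1984).

[9] J. Maas, Gradient flows of the entropy for finite Markov chains, J. Funct. Anal. **261**, 2250 (2011).

[10] M. Erbar, J. Maas, and M. Wirth, On the geometry of geodesics in discrete optimal transport, arXiv:1805.06040 (2018).

[11] W. Gangbo, W. Li, and C. Mou, Geodesic of minimal length in the set of probability measures on graphs, arXiv:1712.09266 (2017).

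[12] J. R. Sawchuk and D. A. Sivak, Extrinsic thermodynamic geometry, symmetry, and the cost of constraint, arXiv:2611.33443 (2026).

[13] M. P. do Carmo, *Riemannian Geometry* (Birkhäuser, 1992), Chaps. 3, 5 and 11.

---

# Supplementary Materials

This supplement is not used in the proofs above. It shows that, under the capacity constraint, solving the geodesic equation between positive distributions always produces the optimal path.

## I. Every geodesic is a shortest path

By Eq. (5), $\|v\|_{g(P)}^2=V\cdot v=2H(P,V)$, where

$$
H(P,V)=\tfrac12\sum_{\langle ij\rangle}g_{ij}(P)(V_i-V_j)^2 .
$$

Thus $V$, modulo constants, is the momentum conjugate to $P$. The geodesics $Q(s)$ in the open simplex are given by Hamilton's equations

$$
Q_i'=\sum_jg_{ij}(Q)(V_i-V_j),\qquad V_i'=-\tfrac12\sum_jC_{ij}\theta_{ij}^2(V_i-V_j)^2,\tag{S1}
$$

where $\theta_{ij}=Q_j/(Q_i+Q_j)$. Their squared speed $2H$ is constant.

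We use the Hamilton–Jacobi comparison of discrete optimal transport [10,11]. The concavity of $g$ behind it is also exploited in Ref. [12]. Since $\theta_{ij}+\theta_{ji}=1$, Cauchy–Schwarz gives

$$
g_{ij}(P)\le C_{ij}\big(\theta_{ij}^2P_i+\theta_{ji}^2P_j\big)
$$

for every positive $P$, with equality at $P=Q$. Hence $V'\cdot P\le-H(P,V)$. Any path $P(s)$ also satisfies Young's inequality $V\cdot P'\le\frac12\|P'\|_{g(P)}^2+H(P,V)$. Adding the two gives

$$
(V\cdot P)'\le\tfrac12\|P'\|_{g(P)}^2,\qquad\text{with equality for }P=Q.\tag{S2}
$$

Integrate over $[0,1]$ along any constant-speed path with the same endpoints as $Q$. The left side gives half the squared length of $Q$, and the right side gives half the squared length of $P$. So $Q$ is a shortest path.

## II. Existence and uniqueness of the geodesic

We use two textbook facts [13]. First, if a geodesic from $p$ remains shortest beyond a point, then that point is not conjugate to $p$, and the exponential map at $p$ is a local diffeomorphism at the corresponding initial velocity. Second, shortest paths have no corners.

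Let $E$ be the set of positive distributions reached from $p$ by a geodesic on $[0,1]$. It contains $p$. Every such geodesic extends slightly beyond $s=1$, and the extension is shortest by Sec. I. By the first fact, $E$ is open.

To see that $E$ is closed in the open simplex, take geodesics whose endpoints $q_n$ converge to a positive $q$. Their lengths $\mathcal L_n=d(p,q_n)$ are bounded. The identity $2H=\mathcal L_n^2$ and the connectedness of the network then bound all differences $V_i-V_j$ at $s=0$ and $s=1$, uniformly in $n$.

Fix the additive constant by $V(0)\cdot p=0$. Equality in Eq. (S2) gives $V(1)\cdot q_n=\mathcal L_n^2/2$, so $V(0)$ and $V(1)$ are themselves bounded. Each $V_i$ is nonincreasing by Eq. (S1). Hence $|V_i(s)|\le M$ on all of $[0,1]$, with $M$ independent of $n$. Since $g_{ij}(Q)\le C_{ij}Q_i$, Eq. (S1) now gives

$$
Q_i(s)\ge p_i\exp\Big(-2M\sum_jC_{ij}\Big).
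$$

All these solutions thus lie in one compact subset of phase space. By the Arzelà–Ascoli theorem, a subsequence converges to a solution of Eq. (S1) joining $p$ to $q$. So $E$ is closed. The open simplex is connected, and therefore $E$ is all of it.

Finally, two different geodesics on $[0,1]$ from $p$ to $q$ would have equal lengths and would arrive in different directions. Following the first and then a short extension of the second would give a shortest path with a corner. The geodesic is therefore unique.
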